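# Choosing which entries to delete: the bias–variance frontier of sparsified least squares

Claude

*Autonomous unpublished manuscript*

## 1 Notation

The model is $Y=X\beta^*+\epsilon$, where $X$ is $n\times p$ and the noise is independent of $X$, centered, with covariance $\sigma^2I$. For a 0/1 matrix $Z$, put

$$\widetilde X=X\circ Z,\qquad \widetilde\beta=(\widetilde X^T\widetilde X)^{-1}\widetilde X^TY,\qquad B=(\widetilde X^T\widetilde X)^{-1}\widetilde X^TX-I. \tag{1}$$

This is the unnormalized estimator of Section 7 of the source note, where the $Z_{ij}$ are iid Bernoulli$(\theta)$. Theorem 8 there bounds the bias by a term of order $\sqrt{p\log p/n}$ plus a term of order $\|\Sigma-I\|$ that does not shrink with $n$. Its variance bound has order $\sigma^2p/(n\theta)$.

We keep the estimator and ask how far these bounds can be improved by choosing $Z$ after seeing $X$, but not $Y$. No retained entry is changed. Call $Z$ a **$\theta$-mask** if every row has at most $\theta p$ ones. The budget is per row because, with only a total budget, keeping whole rows removes the bias trivially.

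**Assumption:** Except in Lemma 2, the rows of $X$ are iid $N(0,\Sigma)$, with $\operatorname{diag}(\Sigma)=I$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

Write $\Omega=\Sigma^{-1}$ and $\Lambda=\theta\log(1/\theta)$. When $\widetilde X$ has full column rank, define its efficiency and bias exponent by

$$\mathcal E=\frac{1}{np}\operatorname{tr}(\Omega\widetilde X^T\widetilde X),\qquad b=\frac pn\log\frac1{\|B\|}. \tag{2}$$

Thus $\mathcal E$ is the mean eigenvalue of $(\sigma^2\Omega/n)\operatorname{Cov}(\widetilde\beta)^{-1}$. The full design has $\mathcal E\approx1$, and a random fraction $\theta$ of its rows has $\mathcal E\approx\theta$.

We prove three results for $\theta$ small in terms of $\kappa$, and $p$ large in terms of $\theta$. Here $o(1)$ refers to $\theta\to0$.

- **Construction (Theorem 6).** For $n\ge C_\theta\,p\log p$, a one-pass rule that uses $\Sigma$ gives $\|B\|\le C_\theta\,p\log p/n$ and $\mathcal E\ge(2-o(1))\Lambda$ with high probability.
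- **Lower bound (Theorem 7).** For $n\theta\ge p$, with high probability every $\theta$-mask with $\|B\|=o(1)$ satisfies
$$\mathcal E/2+b\le(1+o(1))\,\theta\log(1/\theta). \tag{3}$$
- **Sharpness (Theorem 10).** For fixed $p$ and $n\to\infty$, every division of the right side of (3) between the two terms is attained. In particular, the smallest possible $\|B\|$ is $\exp(-(1+o(1))n\Lambda/p)$.

Earlier work removes the bias by changing the estimator. Loh and Wainwright (Ann. Statist. 2012) correct the Gram matrix. With data-independent masks of this kind, a squared error of order $\|\beta^*\|^2p/(n\theta^2)$ remains in the minimax sense (Risebrow and Berrett, arXiv:2602.13729). The closest data-dependent method is Core-Elements (Li, Yu, Li and Meng, arXiv:2206.10240). It keeps large entries but uses $(\widetilde X^TX)^{-1}\widetilde X^TY$, which involves the deleted ones. Entrywise matrix sampling (Achlioptas and McSherry, J. ACM 2007; Braverman et al., arXiv:2011.01777) reweights entries to approximate $X$ itself. I know of no earlier result on the best mask for (1).

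## 2 Decomposition

Averaging over the noise gives

$$\mathbb E\|\widetilde\beta-\beta^*\|^2=\|B\beta^*\|^2+\sigma^2\operatorname{tr}(\widetilde X^T\widetilde X)^{-1}. \tag{4}$$

If $x_i$ and $\tilde x_i$ are the rows of $X$ and $\widetilde X$, then

$$B=(\widetilde X^T\widetilde X)^{-1}M,\qquad M=\sum_i\tilde x_i(x_i-\tilde x_i)^T. \tag{5}$$

We call $M$ the imbalance. It has zero diagonal, and it vanishes when the kept part of $X$ is orthogonal to the deleted part. The next two lemmas, for fixed $p$, show why it helps to look at $X$.

**Lemma 1.** *Let all off-diagonal entries of $\Sigma$ equal $\rho/(p-1)$, where $0<\rho<1$, so that $\|\Sigma-I\|=\rho$. Suppose the rows of a $\theta$-mask are iid, independent of $X$, and keep each column with positive probability. Then almost surely $\lim_n\|B\|\ge(1-\theta)\rho/(1+\rho)$.*

*Proof.* Put $P_{jl}=\mathbb EZ_{ij}Z_{il}$, $G=P\circ\Sigma$ and $\bar M_{jl}=(P_{jj}-P_{jl})\Sigma_{jl}$. Then $B\to\bar B=G^{-1}\bar M$. Let $y_j=1/P_{jj}$. We have $\sum_lP_{jl}\le\theta pP_{jj}$, and the entries of $Gy$ lie in $[1,1+\rho]$. Hence

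$$(1-\theta)\rho p\le y^T\bar M\mathbf 1=(Gy)^T\bar B\mathbf 1\le(1+\rho)p\|\bar B\|.\qquad\square$$

**Lemma 2.** *Suppose the rows are iid with any positive density $f$ having finite second moments, and $\theta p\ge1$. There is a row-by-row choice of $\theta$-mask for which $B\to0$ almost surely.*

*Proof.* Starting at the row $x$, repeat the following step $\lfloor\theta p\rfloor$ times. Propose to change the sign of a uniformly chosen coordinate, and accept the move from $u$ to $v$ with probability $f(v)/(f(u)+f(v))$. Call the result $x'$, and keep the entries of $x$ whose signs have changed.

Then $\tilde x=(x-x')/2$ and $x-\tilde x=(x+x')/2$. The chain is reversible, so $(x,x')$ is exchangeable and $\mathbb E\tilde x(x-\tilde x)^T=0$. Each singleton is the kept set with positive probability, so $\mathbb E\tilde x\tilde x^T\succ0$. Apply the law of large numbers to (5). $\square$

**N.B.** This is an exchangeable pair in Stein's sense. There is also a link to the knockoffs of Barber and Candès (Ann. Statist. 2015): if $M=0$ and $\widetilde X^T\widetilde X$ is diagonal, then $X-2\widetilde X$ is a knockoff of $X$.

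## 3 Bias

We now build a rule that keeps only large entries and lets us steer the mean imbalance. Fix $a\in(0,1)$ and $\eta\in(0,1/10]$, and set

$$t=\sqrt{2a\log(1/\theta)},\qquad q=\theta^{(1-\eta)(1-a)},\qquad S=\operatorname{diag}(\Omega)^{-1}. \tag{6}$$

Note that $\theta t^2=2a\Lambda$. Constants $C$ may depend on $\kappa,a,\eta$, and constants $C_\theta,c_\theta$ also on $\theta$. We write $\operatorname{off}(A)=A-\operatorname{diag}(A)$.

A *rule* consists of functions $z_1,\dots,z_p:\mathbb R^p\to[0,1]$. Given a row $x$, it marks entry $j$ with probability $z_j(x)$, independently over $j$. If more than $\theta p$ entries are marked, or if $\|x\|^2>2p$, the row is *discarded*, meaning $\tilde x=0$. Otherwise the marked entries are kept.

**Lemma 3.** *There is $\theta_0(\kappa,a,\eta)>0$, and for each $\theta\le\theta_0$ a number $p_0\ge1/\theta$, such that the following holds for $p\ge p_0$. For every zero-diagonal $T$ with $\|T\|\le\theta$, there is a rule with $\mathbb Ez_j=(1-\eta)\theta$, $z_j\le\eta q$, discard probability at most $\eta\theta$, and*

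$$\|\mathbb E\tilde x(x-\tilde x)^T-T\|\le\frac{\eta\theta}{20},\qquad(1-2\eta)\theta t^2S\preceq\mathbb E\tilde x\tilde x^T\preceq2I. \tag{7}$$

*Proof.* All estimates as $\theta\to0$ are uniform in $p$, $\Sigma$ and $T$. Put $\theta'=(1-\eta)\theta$ and

$$\tau_j=\Omega_{jj}^{-1/2}\in[\kappa^{-1/2},1],\quad y_j=x_j/\tau_j,\quad h_j=\tau_j\Omega_{-j,j},\quad\mu_j=h_j^Tx_{-j}.$$

Then $x^T\Omega x=y_j^2+2y_j\mu_j+x_{-j}^T\Omega_{-j,-j}x_{-j}$.

*Removing the correlation.* Let $w(u)=\max\{0,\min(u,1-u)\}$ and

$$z_j^0(x)=c_j\,w(|y_j|-t)\,e^{y_j\mu_j-t\mu_j^2}, \tag{8}$$

with $c_j$ chosen so that $\mathbb Ez_j^0=\theta'$. Let $\nu_j$ be the law with density $z_j^0/\theta'$ relative to $N(0,\Sigma)$. The exponential cancels the cross term in the Gaussian density. So under $\nu_j$, the entry $x_j$ is symmetric and independent of $x_{-j}$, and

$$x_{-j}\sim N(0,P_j^{-1}),\qquad P_j=\Omega_{-j,-j}+2th_jh_j^T.$$

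Since $\Sigma_{jj}=1$, we have $\det\Omega=\det\Omega_{-j,-j}$ and $h_j^T\Omega_{-j,-j}^{-1}h_j=1-\tau_j^2$. With $\varphi$ the standard normal density, it follows that for $g\ge0$,

$$\mathbb E\big[g(y_j)e^{y_j\mu_j-t\mu_j^2}\big]=\frac{\tau_j}{\sqrt{1+2t(1-\tau_j^2)}}\int g\varphi. \tag{9}$$

Thus $c_j=\theta e^{t^2/2+O(t)}=\theta^{1-a+o(1)}$. On the support of $z_j^0$ we also have

$$(1+|\mu_j|)^2e^{y_j\mu_j-t\mu_j^2}\le e^{Ct}. \tag{10}$$

In particular $2z_j^0\le\eta q$ for small $\theta$.

*Steering.* Let $T_j$ be row $j$ of $T$ with its diagonal entry omitted. Define

$$u_j=\frac{P_jT_j}{\theta'\sqrt t},\qquad\alpha_j=\frac{\sqrt t\,\exp(u_j^TP_j^{-1}u_j/2)}{\mathbb E_{\nu_j}|x_j|},$$

$$z_j=z_j^0\big(1+\alpha_j\operatorname{sign}(x_j)\sin(u_j^Tx_{-j})\big). \tag{11}$$

We have $\|P_j\|\le Ct$, so $u_j^TP_j^{-1}u_j\le C$. Since $|x_j|\ge t\tau_j$ under $\nu_j$, this gives $\alpha_j\le C/\sqrt t\le1$. Hence $0\le z_j\le\eta q$.

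Gaussian integration by parts gives

$$\mathbb E_{\nu_j}[x_{-j}\sin(u_j^Tx_{-j})]=P_j^{-1}u_j\exp(-u_j^TP_j^{-1}u_j/2).$$

Therefore

$$\mathbb Ez_j=\theta',\qquad\mathbb E[z_jx_jx_{-j}]=T_j,\qquad\theta't^2\tau_j^2\le\mathbb E[z_jx_j^2]\le1. \tag{12}$$

*Interaction between columns.* Put $\Phi_j=z_jx_j$. Ignoring discards for now,

$$\mathbb E\tilde x(x-\tilde x)^T=T-\operatorname{off}\mathbb E\Phi\Phi^T,\qquad\mathbb E\tilde x\tilde x^T=\operatorname{diag}(\mathbb Ez_jx_j^2)+\operatorname{off}\mathbb E\Phi\Phi^T. \tag{13}$$

Let $H$ and $U$ be the zero-diagonal matrices with rows $h_j$ and $u_j$. Then

$$H=\operatorname{diag}(\tau_j)\operatorname{off}(\Omega),\qquad U=\frac{\operatorname{off}(T\Omega)+2t\operatorname{diag}(h_j^TT_j)H}{\theta'\sqrt t},$$

so $\|H\|\le C$ and $\|U\|\le C\sqrt t$. Write $\Phi_j=\phi_j(x_j,(Hx)_j,(Ux)_j)$. The function $\phi_j$ is Lipschitz, with

$$\|\nabla\phi_j\|\le Cc_jt^2(1+|\mu_j|)\,e^{y_j\mu_j-t\mu_j^2}\,\mathbf 1\{t\le|y_j|\le t+1\}.$$

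By (9) and (10), $\mathbb E\|\nabla\phi_j\|^2\le c_j^2e^{-t^2/2+O(t)}=\theta^{2-a+o(1)}$. Now $\Phi$ is odd, hence centered. The Gaussian Poincaré inequality gives, for unit $v$,

$$\mathbb E(v^T\Phi)^2\le\kappa(1+\|H\|^2+\|U\|^2)\sum_jv_j^2\,\mathbb E\|\nabla\phi_j\|^2\le\theta^{2-a+o(1)}. \tag{14}$$

Since $a<1$, we get $\|\operatorname{off}\mathbb E\Phi\Phi^T\|\le\eta\theta/40$ for small $\theta$.

*Discards.* Fix such a $\theta$. The same representation shows that $\sum_jz_j(x)$ is $C_\theta\sqrt p$-Lipschitz, and its mean is $\theta'p$. Apply Gaussian concentration to this sum and to $\|x\|$, and Hoeffding's inequality to the marks. The discard probability is then at most $Ce^{-c_\theta p}$.

Discarding changes each matrix in (13) by at most $\mathbb E[\|x\|^2;\text{discard}]\le Cp\,e^{-c_\theta p/2}$ in norm. For large $p$ this is below $\eta\theta/40$. Finally $S\succeq I/\kappa$, and $t^2\ge\kappa$ for small $\theta$, so (7) follows. $\square$

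### 3.1 Putting the rows together

From now on $\theta$ and $p$ are as in Lemma 3, except in Section 6. The *feedback mask* starts from a zero-diagonal matrix $M_0$. It treats row $i$ by the rule of Lemma 3, taking

$$T=-\theta M_{i-1}/\|M_{i-1}\|,\qquad M_i=M_{i-1}+\tilde x_i(x_i-\tilde x_i)^T, \tag{15}$$

with $T=0$ if $M_{i-1}=0$. We analyze it with the hyperbolic cosine potential from discrepancy theory (Spencer, 1977; for matrices, Zouzias, ICALP 2012).

**Lemma 4.** *Let $\lambda=\theta/(1000\kappa p)$ and $\|M_0\|\le n\theta/5$. With probability at least $1-\delta$,*

$$\|M_n\|\le\lambda^{-1}\log(7p^2/\delta). \tag{16}$$

*Proof.* Let $\mathcal H(M)=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$, and let $s_1\ge\dots\ge s_p$ be the singular values of $M$. Define

$$\Psi(M)=\operatorname{tr}e^{\lambda\mathcal H(M)}=2\sum_k\cosh(\lambda s_k).$$

The increment $\Delta=\tilde x(x-\tilde x)^T$ has norm at most $p$. By (7), both $\mathbb E\tilde x\tilde x^T$ and $\mathbb E(x-\tilde x)(x-\tilde x)^T$ are at most $6\kappa I$. Hence $\mathbb E\mathcal H(\Delta)^2\preceq12\kappa pI$.

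Use the Golden–Thompson inequality, the bound $e^A\preceq I+A+A^2$ for $\|A\|\le1$, and (7). They give

$$\mathbb E\Psi(M+\Delta)\le\Big(1+\frac{\lambda\theta}{50}\Big)\Psi(M)-2\lambda\theta\sum_k\frac{s_k}{s_1}\sinh(\lambda s_k), \tag{17}$$

where the sum is zero if $M=0$. Separating the terms with $s_k\ge s_1/2$ from the rest,

$$2\sum_k\frac{s_k}{s_1}\sinh(\lambda s_k)\ge\sum_k\cosh(\lambda s_k)-pe^{\lambda s_1/2}\ge\frac\Psi2-p\sqrt\Psi\ge\frac\Psi4-p^2.$$

So $\mathbb E\Psi(M+\Delta)\le(1-\lambda\theta/5)\Psi(M)+\lambda\theta p^2$. Iterating,

$$\mathbb E\Psi(M_n)\le2p\,e^{\lambda(\|M_0\|-n\theta/5)}+5p^2\le7p^2.$$

Markov's inequality finishes the proof. $\square$

## 4 Variance

**Lemma 5.** *If $n\ge C_\theta\,p\log(p/\delta)$, then with probability at least $1-\delta$ the feedback mask satisfies*

$$\widetilde X^T\widetilde X\succeq(1-3\eta)\,2a\Lambda nS. \tag{18}$$

*Proof.* We use the matrix Freedman inequality (Tropp, Electron. Commun. Probab. 2011). Suppose a symmetric $p\times p$ martingale starts at zero, has increments of norm at most $R$, and has predictable quadratic variation of norm at most $v$. Then its norm exceeds $u$ with probability at most $2p\exp(-u^2/(2v+2Ru/3))$.

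The increments $\tilde x_i\tilde x_i^T-\mathbb E[\tilde x_i\tilde x_i^T\mid\text{past}]$ allow $R=2p$ and $v=4np$. Take $u=\eta n\theta t^2/\kappa$ and use (7). $\square$

## 5 Linear Regression Result

**Theorem 6.** *Fix $\kappa\ge1$ and $\eta\in(0,1/10]$. Let $\theta\le\theta_0(\kappa,\eta)$, $p\ge p_0(\kappa,\eta,\theta)$, $\delta\in(0,1/2)$ and $n\ge C_\theta\,p\log(p/\delta)$. The feedback mask with $a=1-\eta$ and $M_0=0$ is a $\theta$-mask. With probability at least $1-2\delta$ it satisfies*

$$\|B\|\le C_\theta\frac{p\log(p/\delta)}n,\qquad\operatorname{Cov}(\widetilde\beta)\preceq\frac{\sigma^2\operatorname{diag}(\Omega)}{2(1-4\eta)n\Lambda}. \tag{19}$$

*On this event $\mathcal E\ge2(1-4\eta)\Lambda$, and for every $\beta^*$,*

$$\mathbb E\|\widetilde\beta-\beta^*\|^2\le\Big(C_\theta\frac{p\log(p/\delta)}n\Big)^2\|\beta^*\|^2+\frac{\sigma^2\operatorname{tr}\Omega}{2(1-4\eta)\,n\theta\log(1/\theta)}. \tag{20}$$

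*Proof.* Insert Lemmas 4 and 5 into (2), (4) and (5). $\square$

Compared with Theorem 8 of the source, the constant bias term is gone, and the remaining squared bias decays like $n^{-2}$ instead of $n^{-1}$. For fixed $\kappa$, the variance improves by a factor of order $\log(1/\theta)$.

**N.B.** A $\theta_0$-mask is also a $\theta$-mask for $\theta\ge\theta_0$, so the bias bound is available at every fixed density. The rule reads all of $X$ and uses $\Sigma$. We claim no saving in running time.

## 6 Lower Bound

The next bound holds for all masks at once, so it covers any way of choosing one. The idea is that a fixed mask is unlikely to capture much information, and also unlikely to satisfy nearly $p^2$ equations accurately. The number of masks has to pay for both.

**Theorem 7.** *Let $1/p\le\theta\le1/4$, $n\theta\ge p$ and $\gamma\in(0,1/4)$. With probability at least $1-e^{-n\theta p}$, every $\theta$-mask for which $\widetilde X$ has full column rank and $\|B\|\le\gamma/\kappa$ satisfies*

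$$(1-4\gamma)\frac{\mathcal E}2+(1-3\theta)\,b\le\theta\log\frac{35\kappa}{\gamma^{3/2}\theta}. \tag{21}$$

*Proof.* Fix a deterministic $\theta$-mask. The rank of $\widetilde X$ is almost surely constant, and we may assume it is $p$. Let $Q=\widetilde X(\widetilde X^T\widetilde X)^{-1/2}$, with rows $Q_i$. The matrix $\Xi=X\Omega^{1/2}$ is a standard Gaussian vector in $\mathbb R^{np}$. Put

$$F=\|Q^T\Xi\|_F^2=\|\widetilde X(I+B)\Omega^{1/2}\|_F^2,\qquad D=\|Q^T(X-\widetilde X)\|_F=\|\widetilde XB\|_F.$$

Knowing $\widetilde X$ is the same as knowing the projection $\Xi_0$ of $\Xi$ on a fixed subspace $E_0$ of dimension at most $n\theta p$. Condition on it, and let $E_1=\{QA:A\in\mathbb R^{p\times p}\}$. Let $g$ be the projection of $\Xi$ on the orthogonal complement of $E_0$ in $E_0+E_1$. Then $g$ is standard Gaussian in at most $p^2$ dimensions, and

$$F\le\|\Xi_0\|^2+\|g\|^2,\qquad Q^T(X-\widetilde X)=v+Lg, \tag{22}$$

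where $v$ and the linear map $L$ are fixed by the conditioning.

The deleted entries have conditional covariance at least $I/\kappa$. Listing $Q^T(X-\widetilde X)$ column by column therefore gives

$$LL^T\succeq\kappa^{-1}\Big(I_{p^2}-\bigoplus_{l=1}^p\sum_iZ_{il}Q_iQ_i^T\Big). \tag{23}$$

The subtracted matrix is positive semidefinite, with trace at most $\theta p\sum_i\|Q_i\|^2=\theta p^2$. So at least $d=\lceil(1-2\theta)p^2\rceil$ eigenvalues of $LL^T$ are at least $1/(2\kappa)$. Consequently $D\ge(2\kappa)^{-1/2}\|v'+g'\|$, where $g'$ is a $d$-dimensional projection of $g$ and $v'$ is fixed.

Set $r=d-2$, so that $r\ge(1-3\theta)p^2\ge p^2/4$. The weight $e^{(1-\gamma)\|g\|^2/2}$ has total mass at most $\gamma^{-p^2/2}$, and it changes the covariance of $g$ to $I/\gamma$. By Anderson's inequality, shifting a centered Gaussian vector cannot increase a negative moment of its norm. Also

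$$\mathbb E\|g'\|^{-r}=2^{-r/2}/\Gamma(r/2+1)\le(e/r)^{r/2}.$$

Integrating over $g$ and then over $\Xi_0$, and using $p^2\le n\theta p$, we obtain

$$\mathbb E\big[e^{(1-\gamma)F/2}(p/D)^r\big]\le\gamma^{-(n\theta p+p^2)/2}(8e\kappa)^{r/2}\le\big(\sqrt{8e\kappa}/\gamma\big)^{n\theta p}. \tag{24}$$

There are at most $(e/\theta)^{n\theta p}$ masks. By Markov's inequality and a union bound, with the stated probability all of them satisfy

$$\frac{1-\gamma}2F+r\log\frac pD\le n\theta p\log\frac{e^2\sqrt{8e\kappa}}{\gamma\theta}. \tag{25}$$

If $\|B\|\le\gamma/\kappa$, then $\|\Sigma^{1/2}B\Omega^{1/2}\|\le\gamma$, so $F\ge(1-\gamma)^2np\mathcal E$. Moreover $D^2\le\kappa np\mathcal E\|B\|^2$, which gives

$$\log\frac pD\ge\frac{nb}p-\frac12\log\frac{\kappa n\mathcal E}p\ge\frac{nb}p-\frac{\gamma n\mathcal E}{2p}-\frac12\log\frac\kappa\gamma.$$

Substitute both bounds in (25) and divide by $np$. The result follows from $r\le p^2\le n\theta p$, $(1-\gamma)^3-\gamma\ge1-4\gamma$ and $e^2\sqrt{8e}<35$. $\square$

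## 7 Now with exponentially small bias

Theorem 6 reaches one end of the frontier (3). We now reach the rest of it. Exponentially small discrepancies are known for signed sums of independent random vectors (Karmarkar, Karp, Lueker and Odlyzko, J. Appl. Probab. 1986; Turner, Meka and Rigollet, COLT 2020). Here the imbalance is quadratic in the mask, and all choices within a row share the same data.

In this section $p,\theta,\Sigma$ are fixed and $n\to\infty$. Constants may depend on everything except $n$. We identify zero-diagonal matrices with $\mathbb R^m$, where $m=p(p-1)$, and write $\|\cdot\|_\infty$ for the largest absolute entry. Put

$$n_1=\lfloor(1-\eta)n\rfloor,\qquad N=\lceil(1-4\eta)\theta n_1\rceil,\qquad\zeta=q^{N/p}.$$

### 7.1 Bias

Call a $\theta$-mask $Z$ of the first $n_1$ rows *good* if, on those rows,

$$\|M(Z)\|\le\eta\theta n/15,\qquad\widetilde X^T\widetilde X\succeq(1-3\eta)\,2a\Lambda n_1S. \tag{26}$$

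The first step shows that the imbalances of good masks, thickened by only $\zeta$, fill a polynomially large volume.

**Lemma 8.** *With probability tending to one, some unit cube in $\mathbb R^m$ contains a set $\mathcal A$ of volume at least $(2n)^{-m}/(4n)$ with the following property. Every point of $\mathcal A$ is within $\zeta$, in $\|\cdot\|_\infty$, of $M(Z)$ for a good mask $Z$.*

*Proof.* Draw $Z$ by the rule of Lemma 3 with $T=0$. Generate the marks as $A_{ij}\xi_{ij}$, where the $A_{ij}$ are iid Bernoulli$(\eta)$ and independent of $X$. Given $(X,A)$, the $\xi_{ij}$ are independent Bernoulli variables with means $z_j(x_i)/\eta\le q$. Let $Z'$ be a second draw that uses the same $X$ and $A$ and fresh variables $\xi'$.

Call $Z$ *regular* if, for all $j\ne l$, at least $N$ rows have $Z_{ij}=1$ and $A_{il}=0$. Each row does so with probability at least $(1-3\eta)\theta$. By the law of large numbers and (7), $Z$ is good and regular with probability tending to one. We claim that

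$$\mathbb P\big(Z\text{ regular},\ \|M(Z)-M(Z')\|_\infty\le\zeta\big)\le C\zeta^m. \tag{27}$$

Call an ordered pair $(j,l)$, with $j\ne l$, *active* if at least $K=p^3$ rows have $Z_{ij}\ne Z'_{ij}$ and $A_{il}=0$. Let $J$ be the number of active pairs.

*Each active pair costs a factor $\zeta$.* Condition on $(A,Z,Z')$. For every active pair choose $p$ of the rows witnessing it, using disjoint sets for different pairs. Condition also on all unchosen rows.

The triple $(A_i,Z_i,Z'_i)$ takes finitely many values, and its law does not depend on $n$. So the chosen rows are independent, with densities at most a constant times that of $N(0,\Sigma)$. There are at most $p^3$ of them. At the cost of a constant factor, we may therefore treat them as iid $N(0,\Sigma)$, with both masks held fixed.

Let $V_l$ be the set of $j$ with $(j,l)$ active, and let $R_l$ be the set of rows chosen for those pairs. The entries $g_l=(X_{il})_{i\in R_l}$ are deleted by both masks. They enter $M(Z)-M(Z')$ only through column $l$. The coordinates of that column in $V_l$ equal $W_l^Tg_l$ plus a term free of $g_1,\dots,g_p$, where

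$$W_l=\big((Z_{ij}-Z'_{ij})X_{ij}\big)_{i\in R_l,\ j\in V_l}.$$

Given all other entries, the coordinates of $g_1,\dots,g_p$ are independent Gaussians with variances at least $1/\kappa$. So the probability that $\|M(Z)-M(Z')\|_\infty\le\zeta$ is at most $C\zeta^J\prod_l\det(W_l^TW_l)^{-1/2}$.

Now $\det(W_l^TW_l)^{1/2}$ is the product of the distances from each column of $W_l$ to the span of the preceding ones. There are at most $p-2$ preceding columns. Given the corresponding columns of $X$, the current column has $p$ independent Gaussian coordinates of variance at least $1/\kappa$. Some two-dimensional subspace supported on these coordinates is orthogonal to the preceding columns. Projecting on it shows that the reciprocal distance has bounded conditional mean. The $W_l$ use disjoint rows, and hence

$$\mathbb P\big(\|M(Z)-M(Z')\|_\infty\le\zeta\mid A,Z,Z'\big)\le C\zeta^J. \tag{28}$$

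*Inactive pairs are rare.* Condition instead on $(X,A,Z)$, with $Z$ regular. If $(j,l)$ is inactive, then $\xi'_{ij}=1$ in at least $N-K$ of $N$ specified rows. For a given $j$, this happens for some $l$ with probability at most $\pi=pn^Kq^{N-K}$. These events involve different columns of $\xi'$, so they are independent over $j$. For large $n$ we have $\pi\le\zeta^{p-1}$, and thus

$$\mathbb E[\zeta^J;\,Z\text{ regular}]\le\zeta^m(1+\pi\zeta^{-(p-1)})^p\le2^p\zeta^m.$$

Together with (28), this proves (27).

*From collisions to volume.* By Markov's inequality, with probability tending to one the pair $(X,A)$ has two properties. The conditional probability that $Z$ is good and regular is at least $1/2$, and the conditional probability of the event in (27) is at most $n\zeta^m$.

Tile $\mathbb R^m$ by cubes of side $\zeta$. Let $\pi_c$ be the conditional probability that $Z$ is good and regular and $M(Z)$ lies in tile $c$. Then $\sum_c\pi_c\ge1/2$ and $\sum_c\pi_c^2\le n\zeta^m$. By Cauchy–Schwarz, the tiles with $\pi_c>0$ have total volume at least $1/(4n)$. They lie in $[-n,n]^m$, so some unit cube contains the required share of them. $\square$

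The second step grows a set of polynomial volume until it contains the origin. It adapts the martingale argument for random subset sums of Lueker (Random Structures Algorithms 1998).

**Lemma 9.** *Let $\mathcal K\subset\mathbb R^m$ be a cube centered at $0$. Let $\Delta_1,\Delta_2,\dots$ be iid with a density bounded below by a positive constant on $2\mathcal K$. Suppose $\mathcal A_0\subset\mathcal K$ occupies a fraction $v_0>0$ of its volume. Let $s^*$ be the first $s$ such that $0\in\mathcal A_0+\sum_{i\in I}\Delta_i$ for some $I\subset\{1,\dots,s\}$. Then $\mathbb Es^*\le C(1+\log(1/v_0))$, with $C$ independent of $\mathcal A_0$.*

*Proof.* Put $\mathcal A_{s+1}=\mathcal K\cap(\mathcal A_s\cup(\mathcal A_s+\Delta_{s+1}))$, and let $v_s$ be the volume fraction of $\mathcal A_s$. Given the past, each point of $\mathcal K$ lies in $\mathcal A_s+\Delta_{s+1}$ with probability at least $cv_s$, for a constant $c>0$. Hence

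$$v_s\le v_{s+1}\le2v_s,\qquad\mathbb E[v_{s+1}-v_s\mid\text{past}]\ge cv_s(1-v_s).$$

Since $\log(1+u)\ge u/2$ on $[0,1]$, the process $\log v_s$ has drift at least $c/4$ while $v_s\le1/2$. By optional stopping, $v_s$ exceeds $1/2$ after at most $(4/c)\log(1/v_0)$ steps in expectation. Each later step captures $0$ with probability at least $c/2$. $\square$

### 7.2 Final Result

**Theorem 10.** *Fix $\kappa\ge1$, $a\in(0,1)$ and $\eta\in(0,1/10]$. Let $\theta$ be sufficiently small in terms of these, and $p$ sufficiently large in terms of these and $\theta$. Fix $\Sigma$ as in the Assumption. With probability tending to one as $n\to\infty$, both of the following hold.*

*(i) Some $\theta$-mask satisfies*

$$\mathcal E\ge(1-7\eta)\,2a\Lambda,\qquad\|B\|\le\exp\Big(-(1-7\eta)(1-a)\frac{n\Lambda}p\Big). \tag{29}$$

*(ii) Every $\theta$-mask with $\widetilde X$ of full column rank and $\|B\|\le\eta/\kappa$ satisfies $\mathcal E/2+b\le(1+7\eta)\Lambda$.*

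*Proof.* Part (ii) is Theorem 7 with $\gamma=\eta$ and $\theta$ small. For part (i), fix $\delta>0$ and use three groups of rows.

The first $n_1$ rows supply the set $\mathcal A$ of Lemma 8. We postpone the choice of their mask. Pick $M_0\in\mathcal A$ and put $n_2=\lfloor\eta n/2\rfloor$. By (26), $\|M_0\|\le n_2\theta/5$ for large $n$.

On the next $n_2$ rows, run the feedback mask from $M_0$. These rows contribute $M_{n_2}-M_0$ to the imbalance. By Lemma 4, with probability at least $1-\delta$ the translate $\mathcal A_0=\mathcal A+M_{n_2}-M_0$ lies in the centered cube $\mathcal K$ of half-width $1+\lambda^{-1}\log(7p^2/\delta)$. This cube does not depend on $n$.

Divide the remaining rows into batches of $p$, deleting any left over. In a batch we either delete everything, or keep only entry $j$ of its $j$th row, for each $j$. The second choice contributes a matrix $\Delta$ with independent rows distributed as $x_jx_{-j}$. Restricting to $x_j\in[1,2]$ shows that the density of $\Delta$ is bounded below on every compact set.

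Lemma 9 applies with $\log(1/v_0)=O(\log n)$, and the number of batches is linear in $n$. So with probability tending to one, some choice of batches moves a point of $\mathcal A_0$ to the origin. Give the first $n_1$ rows the good mask associated with that point. The total imbalance then satisfies $\|M\|_\infty\le\zeta$.

The later rows only increase the Gram matrix, so (26) gives the bound on $\mathcal E$. It also gives $\|B\|\le p\zeta/\lambda_{\min}(\widetilde X^T\widetilde X)\le\zeta$ for large $n$. Finally, for large $n$,

$$\frac pn\log\frac1\zeta=\frac Nn\log\frac1q\ge(1-7\eta)(1-a)\Lambda.$$

Since $\delta$ was arbitrary, (i) follows. $\square$

**N.B.** Part (i) is an existence statement for $n\to\infty$ with $p$ fixed. When $n$ is only of order $p\log p$, Theorems 6 and 7 still give the optimal efficiency for small $\theta$ and large $p$, but they leave a gap for the bias. I do not know whether (29) is attainable there.
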